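\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Tight Regret Bounds for Comparing The Best\\ in Dueling Bandits with Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weak regret of \textit{Comparing The Best} (CTB), the algorithm of Chen and Frazier for dueling bandits with dependent arms. Suppose $N$ arms admit $M$ rankings, utilities have range $\Lambda$, and the better arm wins a duel with probability at least $(1+\gamma)/2$, where $\gamma\le0.8$. The known bound for CTB is $O(\Lambda N^2M/\gamma^2)$. We show that its worst-case regret is $\Theta(\Lambda N\log(1+M/N)/\gamma^2)$ for $N\le M\le 2^N$. For linear utilities in dimension $d$, with $7\le d\le N^{1-\epsilon}$, it is $\Theta(\Lambda Nd\log N/\gamma^2)$, whereas the known bound grows like $N^{2d+2}$. The lower bounds hold for every tie-breaking rule. They show that CTB with a correct linear model can be worse by a factor of order $d\log N$ than algorithms that ignore the features. For general utilities the loss persists under a correct prior and likelihood, and in that setting it disappears if posterior probabilities of rankings are summed instead of maximized.
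\end{abstract}

\section{Introduction}

A dueling bandit algorithm repeatedly selects two arms and sees a noisy report of which one is better \citep{yue2009}. Under weak regret \citep{yue2012}, a round costs nothing if either selected arm is the best. This suits a recommender system whose user is content whenever her favorite item is on offer.

Weak regret is well understood for $N$ arms without features. Suppose the better arm wins each duel with probability at least $p=(1+\gamma)/2$. For fixed $p$, the Winner Stays algorithm of \citet{chen2017} omits the best arm in $O(N\log N)$ rounds in expectation. The WR-TINF algorithm of \citet{saad2024} omits it in $O(N/\gamma^2)$ rounds. This form of their bound is derived by \citet{wang2026}, who also give a tournament algorithm with linear dependence on $N$. If the utilities have range $\Lambda$, then regret $O(\Lambda N/\gamma^2)$ is therefore available without using any features.

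\citet{chen2016} consider arms that have features, so that only $M$ rankings are possible and one duel carries information about other pairs. Their algorithm, \textit{Comparing The Best} (CTB), scores each ranking by the number of duels it explains and pulls the two arms that head the highest-scoring rankings. With equal initial scores they bound its regret by $O(\Lambda N^2M/\gamma^2)$. This grows like $N^{2d+2}$ for linear utilities in dimension $d$, and yet CTB beats Winner Stays in their experiments. The survey of \citet{bengs2021} reports only these guarantees, and we know of no later analysis. This leaves open how far the bound can be lowered, and in particular whether CTB is always competitive with algorithms that ignore the features.

We answer both questions. The regret of CTB is $O(\Lambda N\log(1+M/N)/\gamma^2)$, and we construct instances that attain this order whenever $N\le M\le2^N$. For linear utilities the upper bound becomes $O(\Lambda Nd\log N/\gamma^2)$, and we construct features that force regret $\Omega(\Lambda Nd\log(eN/d)/\gamma^2)$ for $7\le d\le N$. So the bound of Chen and Frazier can be improved exponentially in $M$, but cannot be brought down to the feature-free rate. Our lower bounds are for CTB and not for all algorithms. They hold however ties are broken, even by a rule that knows the true ranking.

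The cause is overfitting. Noise leads CTB to compare certain pairs of poor arms, and it abandons some of these pairs while the worse arm is ahead. Rankings that reverse the abandoned pairs gain about $\gamma^{-1}\log(M/N)$ points on the truth. In our instances $\Omega(N)$ arms head such rankings and the best arm heads none. CTB must remove this advantage from one arm at a time, at a rate of $\gamma$ points per duel.

Related effects are known elsewhere. \citet{poland2005} show that the most probable model can predict much worse than the Bayesian mixture, and \citet{slivkins2025} characterize when greedy algorithms have linear regret in structured bandits with cardinal rewards. We borrow three tools. Square roots of likelihood ratios are standard in the analysis of penalized likelihood \citep{barron1991}. Geometrically scaled features appear in the comparison lower bound of \citet{kane2017}. The potential in section~\ref{sec:bayes} is used for Bayesian bandits by \citet{lattimore2019}, and is the regularizer behind WR-TINF.

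Section~\ref{sec:model} states the model and section~\ref{sec:ctb} recalls CTB. Section~\ref{sec:results} proves the upper bound and the two lower bounds. Section~\ref{sec:decomp} treats the computationally efficient variant of CTB, and section~\ref{sec:bayes} the Bayesian variant.

\section{Problem Formulation}
\label{sec:model}

We use the model of \citet{chen2016}. Arm $i$ has a known feature vector $A_i\in\R^d$ and utility $u_i=u(\theta,A_i)$, where the function $u$ is known and the parameter $\theta$ is not. The $N$ utilities are distinct, and $\Lambda=\max_iu_i-\min_iu_i$. The utility is \textit{linear} if $u(\theta,A)=\theta\cdot A$, with $\theta$ ranging over all of $\R^d$.

In each round two arms $i,j$ are pulled, and $i$ wins with a fixed probability $p_{i,j}$, independently of the past. We have $p_{i,j}\ge p$ whenever $u_i>u_j$, where $1/2<p<1$. We write
\[
\gamma=2p-1,\qquad \rho=\frac{1-p}{p}.
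\]
The regret of the round is $\max_lu_l-\max\{u_i,u_j\}$. We let $R$ be the total regret over all rounds, so $\E[R]$ is the limit of the expected cumulative regret as the horizon grows.

Throughout, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The letter $\kappa$ denotes a positive absolute constant that may change from line to line. We make no attempt to optimize it.

\section{The \textit{Comparing The Best} (CTB) Algorithm}
\label{sec:ctb}

\begin{definition}
A \textit{cell} $s$ is given by a set $J_s$ that contains exactly one of $(i,j)$ and $(j,i)$ for every two arms. It puts $i$ \textit{above} $j$ if $(i,j)\in J_s$. Its \textit{best arm} $B(s)$ is the arm above all others, and cells with no such arm are disregarded. The cell is \textit{non-empty} if some $\theta'$ has $u(\theta',A_i)>u(\theta',A_j)$ for all $(i,j)\in J_s$.
\end{definition}

Non-empty cells are rankings. We write $M$ for their number and $*$ for the true ranking. Let $q_{i,j}$ be the number of wins of $i$ over $j$ so far, and let $S_{i,j}=q_{i,j}-q_{j,i}$. The value of such a quantity \textit{at round $t$} is its value just before the duel of that round.

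The score of a cell is $m_s=m_s(0)+\sum_{(i,j)\in J_s}q_{i,j}$. The initial scores $m_s(0)\in[-\infty,\infty)$ are inputs, and we assume $m_*(0)$ is finite. Define the \textit{index} of arm $j$ as
\begin{equation}
\label{eq:index}
f_j=\max_{s:B(s)=j}(m_s-m_*)=\max_{s:B(s)=j}\Big(m_s(0)-m_*(0)+\sum_{(i,l)\in J_s\setminus J_*}S_{i,l}\Big),
\end{equation}
with $\max\emptyset=-\infty$. CTB pulls two arms with the largest indices. All we use about it is that, in every round,
\begin{equation}
\label{eq:rule}
\text{if $i$ is pulled and $j$ is not, then } f_i\ge f_j.
\end{equation}
A \textit{tie-breaking rule} is any way of choosing such a pair. It may be randomized, and may depend on the history and on $\theta$.

Chen and Frazier recommend three choices of initial scores.
\begin{itemize}
\item CTB-1 gives score $0$ to non-empty cells and $-\infty$ to empty ones. This is the variant meant by CTB in the bounds quoted above.
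\item CTB-2 gives score $0$ to all cells, and so ignores the features.
\item CTB-3 uses a prior $p_0$ on the non-empty cells and sets $m_s(0)=\log p_0(s)/\log(1/\rho)$. (We take its estimate of $p$ to be correct.)
\end{itemize}

\section{Theoretical Results}
\label{sec:results}

We first prove the upper bound. We then show that any advantage shared by many wrong arms forces large regret, and give two instances in which noise creates such an advantage.

\subsection{Upper Bound}

Like Chen and Frazier, we treat $m_s-m_*$ as a random walk with negative drift. We charge each costly round to one arm instead of a pair, and take the union bound over cells inside a tail probability instead of an expectation. Let $N_j$ be the number of rounds in which the best arm is not pulled and $j$ is the worse of the two pulled arms. Let
\[
W_j=\sum_{s:B(s)=j}\rho^{(m_*(0)-m_s(0))/2},\qquad W=\sum_jW_j .
\]

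\begin{lemma}
\label{lem:count}
For every arm $j$, we have $\E[N_j]\le 6\gamma^{-2}\log(1+W_j)$.
\end{lemma}

\begin{proof}
For a cell $s$ with finite initial score, let $n_s$ be the number of duels so far on pairs that $s$ orders incorrectly. Such a duel raises $m_s-m_*$ by one with probability at most $1-p$, and otherwise lowers it by one. Other duels leave it unchanged. Since $(1-p)\rho^{-1/2}+p\rho^{1/2}=\sqrt{1-\gamma^2}$, the process
\[
Z=\sum_{s:B(s)=j}\rho^{(m_*-m_s)/2}\,(1-\gamma^2)^{-n_s/2}
\]
is a nonnegative supermartingale that starts at $W_j$.

Suppose $N_j>n$, and consider the $(n+1)$-th round counted by $N_j$. The best arm has a nonnegative index, so by \eqref{eq:rule} some cell with $B(s)=j$ has $m_s\ge m_*$. This cell puts $j$ above every arm, so it misorders the pairs in all $n$ earlier counted rounds. Hence $Z\ge e^{n\gamma^2/2}$ at this round. Put $y(n)=W_je^{-n\gamma^2/2}$. Ville's maximal inequality gives $P(N_j>n)\le\min\{1,y(n)\}\le 2y(n)/(1+y(n))$. Therefore
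\[
\E[N_j]\le\frac{2W_j}{1+W_j}+\int_0^\infty\frac{2y(x)}{1+y(x)}\,dx\le\Big(2+\frac4{\gamma^2}\Big)\log(1+W_j).\qedhere
\]
\end{proof}

Since $R\le\Lambda\sum_jN_j$, concavity of the logarithm gives the upper bound.

\begin{theorem}
\label{thm:upper}
For all initial scores and every tie-breaking rule, CTB satisfies
\[
\E[R]\le\frac{6\Lambda N}{\gamma^2}\log\Big(1+\frac WN\Big).
\]
\end{theorem}

For CTB-1 we have $W=M$. When the utility is linear, the non-empty cells are the regions cut out by $\binom N2$ hyperplanes in $\R^d$. Then $M\le N^{2d}$, and so $\E[R]\le12\Lambda Nd\log(N)/\gamma^2$.

\subsection{From Overfitting to Regret}

For the lower bounds we assume $p\le0.9$ and set $H=\lceil1/\gamma\rceil$.

\begin{definition}
A \textit{tape} is a random walk from $0$ that steps up by one with probability $1-p$ and down by one otherwise. Its \textit{skeleton} starts at $0$, and moves from $j$ to $j\pm1$ when the tape next reaches $(j\pm1)H$.
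\end{definition}

While the skeleton is at $j$, the tape lies strictly between $(j-1)H$ and $(j+1)H$. The next lemma collects standard facts, and is proved in the appendix.

\begin{lemma}
\label{lem:tape}
A tape reaches height $h\ge0$ with probability $\rho^h$, and its maximum has mean at most $H$. We have $e^{-6}\le\rho^H\le e^{-2}$. The skeleton begins with any given $l$ steps with probability at least $e^{-7l}$.
\end{lemma}

In both of our instances the true ranking is
\[
z\succ a\succ b_1\succ c_1\succ b_2\succ c_2\succ\cdots\succ v_1\succ\cdots\succ v_n\succ\text{(outer arms)}.
\]
A \textit{unit} is either a \textit{couple} $\{b_i,c_i\}$ or a \textit{single} $\{v_j\}$. The \textit{inner arms} are $a$ and the arms in units. A ranking \textit{swaps} couple $i$ if it puts $c_i$ above $b_i$. We track the statistics
\[
X=\sum_{j\text{ inner}}S_{j,z},\qquad\beta_i=S_{c_i,b_i},
\]
and one statistic $\alpha$ for each unit. The statistic $\alpha$, defined separately in each instance, counts the unit's net wins in certain duels that do not involve $z$.

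No duel will change two of these statistics, and any duel that changes one is won by the better arm with probability exactly $p$. So we may draw an independent tape for each statistic in advance, and read one step whenever a duel changes that statistic. We write $\bar\alpha$ for the maximum of the whole tape of $\alpha$.

Let $\cE$ be the event that the tape of $X$ begins with an up step and reaches $7H+1$. Then $P(\cE)=(1-p)\rho^{7H}\ge\kappa$. Let $\tau$ be the round in which $X$ first steps from $7H$ to $7H+1$. Given the tape of $X$, the other tapes keep their law, and $\tau$ is a stopping time that is recognized as soon as the arms of its round are chosen.

\begin{lemma}
\label{lem:amplify}
Suppose $u_z-u_a\ge\Lambda/10$. Suppose that on $\cE$ the round $\tau$ is almost surely finite, and that at this round
\[
f_z=0,\qquad f_a=X+V\text{ with }V\ge0,\qquad f_v\ge f_a+\alpha_v-\bar\alpha_v-1\text{ for each single }v.
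\]
Then every arm other than $a$ has index at most $0$ at round $\tau$, and
\[
\E[R]\ge\frac{\kappa\Lambda n}{\gamma}\big(H+\E[V(\tau)\mid\cE]\big).
\]
\end{lemma}

\begin{proof}
Arm $z$ is pulled in round $\tau$, so by \eqref{eq:rule} at most one arm has a positive index. Since $f_a\ge7H$, that arm is $a$. For each single $v$ it follows that $-\alpha_v(\tau)\ge7H+V(\tau)-\bar\alpha_v-1$.

Let $n_v$ be the number of steps that $\alpha_v$ takes before round $\tau$. Its mean is finite by Lemma~\ref{lem:count}. Wald's identity, applied given the tape of $X$, and Lemma~\ref{lem:tape} yield
\[
\gamma\,\E[n_v\mid\cE]=\E[-\alpha_v(\tau)\mid\cE]\ge H+\E[V(\tau)\mid\cE].
\]
The rounds counted for different singles are disjoint, and each costs at least $\Lambda/10$. We sum over the $n$ singles and multiply by $P(\cE)$.
\end{proof}

\subsection{Lower Bound for General Utilities}
\label{sec:general}

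Let $N\ge16$, $n=\lfloor N/8\rfloor$ and $0\le k\le n$. The first instance has $k$ couples and $n$ singles, which leaves at least $4n$ outer arms. Its non-empty cells are of two kinds.
\begin{itemize}
\item Start from the true ranking, swap any set of couples, and move $z$ to just below the last inner arm. Then move at most one unit, as a block, to the top. This gives $M_0=2^k(1+k+n)$ rankings.
\item Take $M_0$ rankings, including the true one, that differ only in the order of the outer arms. This is possible because $M_0\le(4n)!$. The extra rankings matter only in section~\ref{sec:bayes}.
\end{itemize}
There are $2M_0\le2^kN$ rankings in all. To realize them, let $\theta$ be real and assign one interval of values to each ranking. On that interval, give the top arm utility $\Lambda$ and the other arms utilities decreasing from $\Lambda/2$ to $0$. The better arm wins every duel with probability exactly $p$.

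Outer arms have index $-\infty$ and are never pulled. Let the statistic $\alpha$ of a unit be the net wins of its arms over better inner arms outside the unit, and let $V=\sum_i\beta_i^+$. For CTB-1, equation \eqref{eq:index} becomes
\begin{equation}
\label{eq:first}
\begin{gathered}
f_z=0,\qquad f_a=X+V,\qquad f_v=f_a+\alpha_v,\\
f_{b_i}=f_a+\alpha_i-\beta_i^+,\qquad f_{c_i}=f_a+\alpha_i-\beta_i^-.
\end{gathered}
\end{equation}
In particular, the largest index in a unit is $f_a+\alpha$. By Lemma~\ref{lem:count}, almost surely $z$ is pulled in all but finitely many rounds, so $\tau$ is finite on $\cE$. Thus Lemma~\ref{lem:amplify} applies.

\begin{lemma}
\label{lem:couple}
For every couple $i$, we have $P(\beta_i(\tau)\ge H\mid\cE)\ge\kappa$.
\end{lemma}

\begin{proof}
Consider a round in which the statistic $\alpha$ of some unit takes a step from a negative value. The pulled arm of that unit has index below $f_a$. By \eqref{eq:rule}, its opponent is $a$, and every other unit also has negative $\alpha$. Hence, from the first such round onward, at most one unit at a time has $\alpha\ge0$.

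Now fix a couple and drop its subscript. Suppose that the skeleton of $\alpha$ begins $0,-1,0,1,2,3$, that the tape of $\alpha$ never reaches $4H$, and that the skeleton of $\beta$ begins $0,1,2,3,4,5$. By Lemma~\ref{lem:tape} this has probability at least $e^{-70}(1-e^{-2})$, independently of $\cE$.

A step of $\beta$ requires that $b$ and $c$ are pulled and $a$ is not. By \eqref{eq:first}, this requires $|\beta|\le\alpha<4H$. So $\beta$ never reaches $5H$, and only the prescribed part of its tape is read. Thus $\beta>-H$ always, and once $\beta$ reaches $2H$ it stays above $H$.

We have $\alpha>-2H$ until $\alpha$ reaches $3H$, whereas Lemma~\ref{lem:amplify} gives $\alpha(\tau)\le-7H$. So $\alpha$ steps from $3H-1$ to $3H$ in a round before $\tau$. By then it has taken a step from a negative value, so all other units have negative $\alpha$. In this round an inner arm outside the couple is pulled, with index at most $f_a$. One arm of the couple is not pulled, and its index is at least $f_a+\alpha-|\beta|$. By \eqref{eq:rule}, $|\beta|\ge3H-1$. Hence $\beta\ge2H$ at this round, and $\beta(\tau)>H$.
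\end{proof}

Lemmas~\ref{lem:amplify} and~\ref{lem:couple} give $\E[R]\ge\kappa\Lambda n(k+1)/\gamma^2$. Taking $k=\min\{n,\lfloor\log_2(M/N)\rfloor\}$, we obtain our first main theorem.

\begin{theorem}
\label{thm:general}
Let $1/2<p\le0.9$ and $M\ge N\ge16$. There is an instance with $N$ arms and at most $M$ non-empty cells, in which the better arm wins each duel with probability exactly $p$, such that under every tie-breaking rule CTB-1 has
\[
\E[R]\ge\frac{\kappa\Lambda N}{\gamma^2}\min\Big\{N,\ \log\Big(1+\frac MN\Big)\Big\}.
\]
\end{theorem}

For $N\le M\le2^N$ this matches Theorem~\ref{thm:upper} up to an absolute constant.

\subsection{Lower Bound for Linear Utilities}

With a linear utility we cannot choose the non-empty cells freely, because the segment between two parameters passes through further cells. We use the outer arms to control these cells. To gain a logarithmic factor per dimension, we also let two coordinates select one couple from a large group.

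Let $k\ge1$, $\nu\ge2$, $n=k\nu$ and $N\ge10n$. The second instance has $n$ singles and $n$ couples, and the couples are divided into $k$ \textit{groups} of size $\nu$.

\begin{definition}
To form a \textit{standard ranking}, start from the true ranking, swap at most one couple in each group, and move $z$ to just below the last inner arm. Then either stop, or move one of the following to the top: a single; the arm $c_i$ of a swapped couple; the arm $b_i$ of an unswapped couple; or both arms of an unswapped couple, with $b_i$ first.
\end{definition}

\begin{lemma}
\label{lem:features}
There are features in $\R^{2k+5}$ and a parameter $\theta$ that give the true ranking under the linear utility, with $u_z-u_a\ge\Lambda/10$, such that the following hold.
\begin{enumerate}
\item[(a)] Every standard ranking is a non-empty cell.
\item[(b)] In a non-empty cell whose best arm is not an outer arm, at most one unit has an arm above $a$, and at most one couple in each group is swapped. If in addition $z$ is above some inner arm, then no unit has an arm above $a$ and no couple is swapped.
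\end{enumerate}
\end{lemma}

Call a pair of arms \textit{noisy} if it consists of $z$ and an inner arm, or has the form $\{a,c_i\}$, $\{a,v_j\}$ or $\{b_i,c_i\}$. The better arm wins with probability $p$ in a noisy pair, and with probability $1$ in all other pairs, which we call \textit{noiseless}.

Let $\alpha_i=S_{c_i,a}$ and $\alpha_v=S_{v,a}$. Let $K_i$, $K_v$ and $L_i$ be the numbers of noiseless duels lost by $c_i$, $v$ and $b_i$ respectively, and put $x_i=\alpha_i-K_i$ and $x_v=\alpha_v-K_v$. For a couple $i$ in group $g$, define
\[
F_g=\max_{j\in g}\beta_j^+,\qquad F_i'=\max_{j\in g,\,j\ne i}\beta_j^+,\qquad V=\sum_gF_g .
\]

\begin{lemma}
\label{lem:indices}
On $\cE$, the round $\tau$ is almost surely finite, and the indices of CTB-1 always satisfy
\begin{equation}
\label{eq:second}
\begin{gathered}
f_z=0,\qquad f_a=X+V,\qquad f_v=f_a+x_v,\\
f_{c_i}=f_a+x_i+\beta_i-F_g,\qquad f_{b_i}=f_a+x_i^+-L_i+F_i'-F_g .
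\end{gathered}
\end{equation}
\end{lemma}

Both lemmas are proved in the appendix. Combining \eqref{eq:second} with \eqref{eq:rule} gives three facts.
\begin{enumerate}
\item[(F1)] If $K_i$ or $\beta_i$ changes in a round, then $a$ is not pulled, so $f_{c_i}\ge f_a$ and $x_i\ge\beta_i^-\ge0$. Likewise $K_v$ changes only when $x_v\ge0$. Hence the count $K$ of a unit is at most one more than the largest value its $\alpha$ has taken.
\item[(F2)] If $\beta_i$ changes in a round, then $f_{b_i}\ge f_a$, so $\beta_i\le F_i'+x_i^+$.
\item[(F3)] If $L_i$ changes in a round, then $c_i$ is not pulled, so $f_{b_i}\ge f_{c_i}$ and $L_i\le x_i^-+F_i'-\beta_i$.
\end{enumerate}
By (F1), Lemma~\ref{lem:amplify} applies. It remains to show that each group contributes order $H\log\nu$ to $V$.

\begin{lemma}
\label{lem:group}
Let $\ell=\lceil(\log\nu)/49\rceil$. For every group $g$, we have $P(F_g(\tau)\ge\ell H\mid\cE)\ge\kappa$.
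\end{lemma}

\begin{proof}
Condition on a tape of $X$ in $\cE$. Say that the group is \textit{settled} at a round if one of its couples has $\beta_i\ge\ell H$ and $x_i\le-H$. Consider the first such round and one such couple. By (F1), $\beta_i$ never changes again unless $\alpha_i$ later rises by $H$, which has conditional probability at most $\rho^H\le e^{-2}$. So it suffices to show that, with probability at least $\kappa$, the group is settled at some round up to $\tau$.

Let each $\beta_i$ switch to a second, independent tape when $\alpha_i$ first reaches $-2H$. This does not change the law of the process. Call couple $i$ \textit{special} if
\begin{itemize}
\item the skeleton of $\alpha_i$ begins by going straight down to $-2$, then straight up to $2\ell+9$, then straight down to $-1$; and
\item the skeleton of the second tape of $\beta_i$ begins with $3\ell+11$ up steps.
\end{itemize}
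This prescribes $7\ell+34$ steps. The couples are therefore special independently, each with probability at least $e^{-49\ell-238}\ge\kappa/\nu$. With probability at least $\kappa$, the group contains a special couple.

Fix a special couple and drop its subscript. Suppose for contradiction that the group is not settled at any round up to $\tau$. Everything below concerns rounds up to $\tau$. We first note that
\begin{equation}
\label{eq:deep}
\text{if $b$ or $c$ is pulled with index at most $f_a-H$, then $F_g<\ell H$.}
\end{equation}
Indeed, the other pulled arm is then $a$, and every arm in a unit has index at most $f_a-H$. A couple $j$ with $\beta_j=F_g\ge\ell H$ would have $x_j=f_{c_j}-f_a\le-H$, and the group would be settled.

Let $t_0$ be the round in which $\alpha$ takes its last step up from $-2H$ before its skeleton returns to $-1$. Let $t_1$ be the round in which the skeleton reaches $2\ell+9$, and $t_2$ the round in which it next reaches $-1$. For now these rounds may be infinite.

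\medskip
\noindent\textit{Rounds $t\le t_0$.}
Here $-3H<\alpha<H$. By (F1), $K\le H$ and $\beta\ge-H$, and so $x\ge-4H$. Also by (F1), $\beta$ does not move between the first visit of $\alpha$ to $-2H$ and round $t_0$, so its second tape is unread at $t_0$. In round $t_0$ the arms $a$ and $c$ are pulled, and $f_c-f_a\le x(t_0)\le-2H$. By \eqref{eq:deep}, $F_g(t_0)<\ell H$.

\medskip
\noindent\textit{Rounds $t_0<t\le t_2+1$.}
We show by induction that no arm of another unit is pulled. If this holds before round $t$, then only $X$, $\alpha$, $\beta$ and $L$ have changed since round $t_0$. In particular $K\le H$ and $F'<\ell H$ still hold. Write $\Delta$ for the change in a statistic since round $t_0$.

Since $x<(2\ell+10)H$, (F2) gives $\beta<(3\ell+10)H$, and so $\Delta\beta<(3\ell+11)H$. Thus only the prescribed part of the second tape has been read, and $\Delta\beta>-H$. The choice of $t_0$ gives $\Delta\alpha>0$. If $\beta$ has moved since $t_0$, then by (F1) $\alpha$ has returned to $0$, after which $\alpha\ge-H$ and $\Delta\alpha\ge H$. In either case,
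\[
(\Delta\beta)^-<\min\{H,\Delta\alpha\}.
\]
Let $j$ be an arm of another unit. At round $t_0$ we had $f_j\le f_c$. After substituting $f_a=X+V$ in \eqref{eq:second}, we see that $\beta$ enters $f_j$ through at most one maximum. So $f_j$ has grown by at most $\Delta X+(\Delta\beta)^+$, while $f_c$ has grown by exactly $\Delta X+\Delta\alpha+\Delta\beta$. Using also $f_c\le f_a+x$, we get
\[
f_j\le f_c-\Delta\alpha+(\Delta\beta)^-\le f_a+x(t_0)+(\Delta\beta)^-.
\]
Hence $f_j<f_c$ and $f_j<f_a$, so $j$ is not pulled. This completes the induction.

\medskip
In both ranges of rounds we have $x\ge-4H$ and $\beta\ge-2H$. At round $\tau$, however, Lemma~\ref{lem:amplify} gives $0\ge f_c\ge7H+x+\beta$. Therefore $t_2+1<\tau$.

Next we bound $L$, by considering a round $t\le t_1$ in which it increases. If $t>t_0$, then $x\ge-3H$, and (F3) gives $L<3H+\ell H+2H$. If $t\le t_0$ and $f_b\le f_a-H$, then \eqref{eq:deep} and (F3) give $L<4H+\ell H+H$. If $t\le t_0$ and $f_b>f_a-H$, then \eqref{eq:second} gives $L<x^++H<2H$. So $L(t_1)\le(\ell+5)H$.

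In round $t_1$, arm $a$ is pulled and $b$ is not. Hence $f_b\le f_a$, which gives
\[
F_g-F'\ge x-L\ge(2\ell+9)H-1-H-(\ell+5)H\ge(\ell+2)H.
\]
It follows that $\beta(t_1)=F_g(t_1)\ge(\ell+2)H$. While its skeleton is rising, a tape never falls $2H$ below an earlier value. So at round $t_2+1$ we have $\beta\ge\ell H$ and $x\le\alpha=-H$. The group is settled at that round, a contradiction.
\end{proof}

Lemmas~\ref{lem:amplify} and~\ref{lem:group} give $\E[R]\ge\kappa\Lambda nk\log(\nu)/\gamma^2$. Given $N\ge20$ and $7\le d\le N$, choose
\[
k=\min\{\lfloor(d-5)/2\rfloor,\lfloor N/20\rfloor\},\qquad\nu=\lfloor N/(10k)\rfloor,
\]
and pad the features with zeros. Then $k\ge d/40$, $N/20\le n\le N/10$ and $\nu\ge\max\{2,N/(10d)\}$. This proves our second main theorem.

\begin{theorem}
\label{thm:linear}
Let $1/2<p\le0.9$, $N\ge20$ and $7\le d\le N$. There is an instance with $N$ arms and linear utility in dimension $d$ such that under every tie-breaking rule CTB-1 has
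\[
\E[R]\ge\frac{\kappa\Lambda Nd}{\gamma^2}\log\frac{eN}{d}.
\]
\end{theorem}

For fixed $\epsilon>0$ and $d\le N^{1-\epsilon}$, this matches Theorem~\ref{thm:upper} up to a constant factor.

\section{Regret for Decomposable Scores}
\label{sec:decomp}

The scores of CTB-2 decompose over pairs of arms, which makes it fast to run. It uses $2^{\Theta(N^2)}$ cells, so Theorem~\ref{thm:upper} gives a bound that is cubic in $N$. The decomposition gives a better one.

\begin{theorem}
\label{thm:ctb2}
Under every tie-breaking rule, CTB-2 has $\E[R]\le\Lambda N^2/(2\gamma^2)$.
\end{theorem}

\begin{proof}
Number the arms from best to worst. The best cell with best arm $j$ orders every pair not containing $j$ by majority. So $f_j$ equals $-\sum_iS_{i,j}^+$ plus a term that does not depend on $j$. Let $G=\sum_{i>1}\sup_tS_{i,1}(t)$. Each supremum is at least $h$ with probability at most $\rho^h$, so $\E[G]\le(N-1)(1-p)/\gamma$.

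The sum $Y_j=\sum_{1<i<j}S_{i,j}$ changes exactly in the rounds counted by $N_j$, and its expected increase in each is at least $\gamma$. At such a round, \eqref{eq:rule} gives $Y_j\le\sum_iS_{i,j}^+\le\sum_iS_{i,1}^+\le G$. Hence $Y_j\le G+1$ at all times. Taking expectations at a finite horizon and letting the horizon grow, we get $\E[N_j]\le(\E[G]+1)/\gamma\le N/(2\gamma^2)$. We sum over $j$.
\end{proof}

So when $d$ is proportional to $N$, the regret of CTB-1 in Theorem~\ref{thm:linear} is already as large, up to a constant, as the worst case of the variant that ignores the features.

\section{Bayesian Interpretation}
\label{sec:bayes}

One might suspect that the lower bounds come from a poor match between the initial scores and the truth. For general utilities this is not the cause. Suppose the true cell is drawn from a known prior $p_0$, the better arm always wins with the same known probability $p$, and the utilities always have range at most $\Lambda$. As Chen and Frazier show, CTB-3 then ranks each arm by the largest posterior probability of a cell in which it is best. In this section, expectations include the draw from the prior.

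\begin{theorem}
\label{thm:bayes}
For every prior, CTB-3 has $\E[R]\le6\Lambda N\gamma^{-2}\log(1+M/N)$. For $p$, $M$ and $N$ as in Theorem~\ref{thm:general}, there are a utility with at most $M$ non-empty cells and a prior for which CTB-3 obeys the lower bound of that theorem under every tie-breaking rule.
\end{theorem}

\begin{proof}
For CTB-3 we have $W=\sum_s\sqrt{p_0(s)/p_0(*)}$, whose prior mean is $(\sum_s\sqrt{p_0(s)})^2\le M$. The upper bound follows from Theorem~\ref{thm:upper} and Jensen's inequality.

For the lower bound, put the uniform prior on the $2M_0$ rankings of section~\ref{sec:general}. Then CTB-3 coincides with CTB-1. With probability $1/2$ the true ranking is of the second kind, and the proof of Theorem~\ref{thm:general} applies to each such ranking.
\end{proof}

The logarithmic factor comes from maximizing over cells, and summing over them removes it.

\begin{theorem}
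\label{thm:sum}
For every utility and prior, pulling the two arms with the largest posterior probability of being best gives $\E[R]\le4\Lambda N/\gamma^2$.
\end{theorem}

\begin{proof}
Let $P_l$ be the posterior probability that arm $l$ is best, and let $\Phi=\sum_l\sqrt{P_l}\le\sqrt N$. Suppose $i$ and $j$ are pulled, with $P_i\ge P_j$. The expected regret of the round is at most $\Lambda\sum_{l\ne i,j}P_l\le\Lambda\sqrt{P_j}\,\Phi\le\Lambda\sqrt{NP_j}$.

Let $Q$ be the predictive law of the outcome, and $Q_l$ its law given that $l$ is best. Under $Q_i$ arm $i$ wins with probability $p$, and under $Q_j$ with probability $1-p$. By Bayes' rule, the expected decrease of $\Phi$ in this round is
\[
\frac12\sum_l\sqrt{P_l}\,\big\|\sqrt{Q_l}-\sqrt Q\big\|_2^2
\ge\frac{\sqrt{P_j}}4\big\|\sqrt{Q_i}-\sqrt{Q_j}\big\|_2^2
=\frac{\sqrt{P_j}}2\big(\sqrt p-\sqrt{1-p}\big)^2\ge\frac{\gamma^2\sqrt{P_j}}4 .
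\]
So the expected regret of a round is at most $4\Lambda\sqrt N/\gamma^2$ times the expected decrease of $\Phi$. These decreases sum to at most $\sqrt N$.
\end{proof}

\section{Conclusion}

We have determined the worst-case weak regret of CTB up to constant factors, for general utilities with $N\le M\le2^N$ and for linear utilities with $7\le d\le N^{1-\epsilon}$. It is far smaller than the earlier bound, but it exceeds the feature-free rate by a factor of order $\log(1+M/N)$.

For larger $M$ or $d$, our bounds differ by a factor of at most order $\log N$, since $M\le N!$. We have not shown that Theorem~\ref{thm:ctb2} is tight, or ruled out better initial scores than the three recommended ones. Our linear instance uses features of very different lengths and some noiseless pairs, so it does not conflict with the good performance that Chen and Frazier observe for arms on a circle.

\appendix
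\section*{Appendix A.}

\subsection*{Proof of Lemma~\ref{lem:tape}}

By the gambler's ruin formula, a tape reaches $h$ with probability $\rho^h$, and reaches $H$ before $-H$ with probability $\rho^H/(1+\rho^H)$. Its maximum has mean $\sum_{h\ge1}\rho^h=(1-p)/\gamma\le H$. For $\gamma\le0.8$ we have $2\gamma\le\log(1/\rho)\le3\gamma$ and $1\le\gamma H\le2$, so $e^{-6}\le\rho^H\le e^{-2}$. By the strong Markov property the steps of the skeleton are independent, and each direction has probability at least $e^{-6}/2\ge e^{-7}$. \qed

\subsection*{Proof of Lemma~\ref{lem:features}}

\noindent\textit{The construction.}
Let $\Pi_l$ be the polygon with vertices $(j,j^2)$ for $j=0,\dots,l$, and let $h_i(\xi)=\xi_2-2i\xi_1+i^2$. At vertex $j$ we have $h_i=(i-j)^2$. So on $\Pi_l$ we have $h_i\ge0$, and $h_i+h_{i'}\ge1$ for distinct integers $i,i'$. Define
\[
\mathcal P=[-\tfrac14,\tfrac14]\times\Pi_{2n}\times\Pi_\nu^{\,k}\subset\R^{2k+3},
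\]
with points $\eta=(\zeta,\xi^0,\xi^1,\dots,\xi^k)$. Number the units $1,\dots,2n$ in their true order. For unit $i$ put $\sigma_i=\zeta-h_i(\xi^0)$. If unit $i$ is the $j$-th couple of group $g$, also put $e_i=\frac14-h_j(\xi^g)$.

On $\mathcal P$ these functions are at most $1/4$. The sum of two different $\sigma_i$, or of two different $e_i$ from one group, is at most $-1/2$. Dilate $\mathcal P$ slightly about an interior point to get $\mathcal P'$, and slightly more to get $\mathcal P''$, so that on $\mathcal P''$ the same quantities satisfy
\begin{equation}
\label{eq:slack}
\sigma_i,\ e_i\le0.3,\qquad\sigma_i+\sigma_{i'}\le-0.48,\qquad e_i+e_{i'}\le-0.48 .
\end{equation}

The polytope $\mathcal P'$ has $3n+k+3$ facets, and there are $N-3n-2\ge3n+k+4$ outer arms $w_0,w_1,\dots$. Assign to each $j\ge1$ a facet inequality $\phi_j\ge0$ of $\mathcal P'$, using every facet at least once. Each $\phi_j$ is positive on $\mathcal P$.

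Extend all affine functions of $\eta$ to linear functions of $y\in\R^{2k+4}$ by identifying $\eta$ with $y=(1,\eta)$, and let $\mu$ be the first coordinate of $y$. The parameter is $(\lambda,y)\in\R^{2k+5}$. We specify the features by giving the utilities as linear functions of the parameter:
\begin{align*}
u_a&=0,& u_z&=D_2(\lambda-\mu/2),\\
u_{b_i}&=D_1^i(\sigma_i-\lambda),& u_{w_0}&=-D_2(8\lambda+\mu),\\
u_{c_i}&=u_{b_i}+\varepsilon D_1^i(e_i-\lambda),& u_{w_j}&=u_{w_0}-D_3^j\phi_j\quad(j\ge1),\\
u_{v_j}&=D_1^{n+j}(\sigma_{n+j}-\lambda).
\end{align*}
Here $\varepsilon=1/(100\nu^2)$. The constants $D_1,D_2,D_3$ are chosen in this order, each sufficiently large given the earlier ones.

\medskip
\noindent\textit{Part (a).}
Take $\lambda=0$ and $y=(1,\eta)$. Put $\xi^g$ at vertex $j$ to swap the $j$-th couple of group $g$, or at vertex $0$ to swap none. Then $e_i=1/4$ for swapped couples, and $-\nu^2\le e_i\le-3/4$ for the others.

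Put $\xi^0$ at vertex $i$ to move arms of unit $i$ to the top, or at vertex $0$, with $\zeta=0$, to move none. All arms of the other units then have negative utility, and $\sigma_i=\zeta$. The choice $\zeta=1/4$ makes the whole of unit $i$ positive. For an unswapped couple, $\zeta=\varepsilon/8$ makes only $b_i$ positive. For a swapped couple, $\zeta=-\varepsilon/8$ makes only $c_i$ positive.

At these finitely many parameters, each arm of a unit $l$ has utility $D_1^l$ times a nonzero number that does not depend on $D_1$. For large $D_1$, the arms with negative utility are therefore ordered by unit. For large $D_2$, the inner arms are followed by $z$ and then $w_0$. For large $D_3$, these are followed by $w_1,w_2,\dots$ in order. This gives every standard ranking.

\medskip
\noindent\textit{The true parameter.}
At $(\lambda,y)=(1,0)$ we have $u_z=D_2$, the inner arms are in their true order, and all outer arms lie below them with utility $-8D_2$. Let $\theta=(1,y)$, where $y$ is a small positive multiple of one of the vectors used in part (a). This puts the outer arms in order, and $(u_z-u_a)/\Lambda$ is as close to $1/9$ as we wish.

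\medskip
\noindent\textit{Part (b).}
Let $(\lambda,y)$ give a strict ranking whose best arm is not an outer arm. Let $\mathcal C$ be the open cone of vectors $\mu(1,\eta)$ with $\mu>0$ and $\eta$ in the interior of $\mathcal P''$.

Suppose first that $y\in\mathcal C$, and scale so that $\mu=1$. The inner utilities are at most $C(1+|\lambda|)$ in absolute value, where $C$ does not depend on $D_2$ or $D_3$. Take $D_2>7C$. If $\lambda\le-0.2$, then $u_{w_0}\ge3D_2|\lambda|$ exceeds $u_z$ and all inner utilities, which is excluded. So $\lambda>-0.2$.

A swapped couple has $e_i>\lambda>-0.2$. A unit with an arm above $a$ has $\sigma_i>\lambda-\varepsilon/2>-0.21$. By \eqref{eq:slack}, there is at most one such couple in each group, and at most one such unit. If $\lambda\le0.3$, then $u_z\le-0.2D_2$ lies below all inner utilities. So if $z$ is above an inner arm, then $\lambda>0.3\ge\sigma_i,e_i$ for all $i$. In that case no unit has an arm above $a$ and no couple is swapped.

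Now suppose $y\notin\mathcal C$. The set where all $\phi_j\ge0$ is the closed cone over $\mathcal P'$, which lies in $\mathcal C\cup\{0\}$. By compactness of the unit sphere, there is $\omega>0$ such that $\min_j\phi_j(y)\le-\omega\|y\|$ for all $y\notin\mathcal C$. Some outer arm thus has utility at least $u_{w_0}+D_3\omega\|y\|$. It lies below $z$ or an inner arm, so
\[
D_3\,\omega\|y\|\le C'(|\lambda|+\|y\|),
\]
where $C'$ does not depend on $D_3$. For large $D_3$, the direction of $(\lambda,y)$ is therefore as close as we wish to $(-1,0)$ or $(1,0)$. Near $(-1,0)$, arm $w_0$ is above $z$ and all inner arms, which is excluded. Near $(1,0)$, arm $z$ and the inner arms are in their true order, so (b) holds. \qed

\subsection*{Proof of Lemma~\ref{lem:indices}}

By \eqref{eq:index}, $m_s-m_*$ is a sum over the pairs that $s$ misorders. A noiseless pair contributes at most $0$.

Suppose the best arm of $s$ lies in a unit. By Lemma~\ref{lem:features}(b), $z$ is below all inner arms, which contributes $X$. No other unit has an arm above $a$, and the swaps in group $g$ contribute at most $F_g$. There are three cases.
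\begin{itemize}
\item If $B(s)=v$, its pairs with better inner arms contribute $x_v$.
\item If $B(s)=c_i$, its pairs with better inner arms contribute $x_i+\beta_i$, and no other couple in its group is swapped.
\item If $B(s)=b_i$, its pairs with better inner arms contribute $-L_i$, and the swaps in its group contribute at most $F_i'$. If $c_i$ is above $a$, then it is above all other units, and its pairs with better inner arms contribute $x_i$. Otherwise they contribute at most $0$.
\end{itemize}
Standard rankings attain these bounds. So the formulas for $f_v$, $f_{c_i}$ and $f_{b_i}$ hold with $X+V$ in place of $f_a$. A cell with best arm $z$ misorders no noisy pair, so $f_z=0$.

Among the cells with best arm $a$ that put $z$ below all inner arms, the maximum is $X+V$. Hence $f_a\ge X+V$. In any other cell with best arm $a$, the misordered noisy pairs all contain $z$, and they include $\{a,z\}$. They contribute at most $X$, provided $S_{j,z}\ge0$ for every arm $j$ in a unit. On $\cE$, arm $z$ loses its first duel with an inner arm. So it suffices to show that all its later duels with inner arms are with $a$.

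When $X\ge1$ we have $f_a>f_z$. Then $z$ can be pulled only together with $a$, and only when all arms in units have index at most $0$. Thus, whenever $X$ falls from $1$ to $0$, these arms have index at most $X-1$. This is below both $f_z$ and $f_a$, so none of them is pulled. Only $X$ can then change, and the same bound persists until $X$ returns to $1$. This proves \eqref{eq:second}.

Finally, by Lemma~\ref{lem:count}, almost surely $z$ is pulled in all but finitely many rounds. If $X$ took only finitely many steps, then eventually every duel would be between $z$ and an outer arm. Such a duel lowers the index of that outer arm by one, raises no index, and leaves $f_a$ unchanged. By \eqref{eq:rule}, this cannot continue forever. So $X$ takes infinitely many steps, and $\tau$ is finite on $\cE$. \qed

\end{document}
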